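# What the Empirical KL Divergence Learns from Few Training Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) prior for Bayesian optimization is often pre-trained on $N$ functions observed at $M\gg N$ shared inputs. The sample covariance is then singular, and the empirical KL divergence (EKL) of Wang et al. (2024) compares the model with the data only on the span of the observations. We ask whether a comparison on this span can learn the prior.

EKL cannot: for every ground truth and every $2\le N\le M$, some wrong model has lower expected loss than the truth. The bias survives as $N\to\infty$ with $M/N\to\infty$. The noise variance is multiplied by $M/N$. For eigenvalues decaying like $j^{-\alpha}$, the amplitude is multiplied by $\sec^2(\pi/2\alpha)$, which is exactly $2$ for Brownian motion, and a rougher kernel is preferred to the true one.

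We give a closed-form leave-one-out correction that is strictly proper and solves no $M\times M$ system. For distinguishing nearby scales, it is minimax optimal among all continuous, rotation-invariant objectives confined to the span, with the sharp constant. For that purpose the span is worth $N/2$ inputs, however large $M$ is.

## 1. Introduction

Bayesian optimization (BO) relies on a prior, and evaluations from related tasks are a natural source for one. The HyperBO framework (Wang et al., 2024) fits a GP to such evaluations and holds it fixed while optimizing a new function. It offers two losses: the negative log likelihood (NLL), and EKL, the divergence from an empirical Gaussian to the model.

Tasks are usually much scarcer than inputs. The PD1 benchmark of that paper has 23 test tasks and 242 valid shared inputs. The empirical Gaussian is then degenerate, so Wang et al. define EKL on its support. This version is attractive because it needs only $N$ products with the kernel matrix, and they suggest it for model selection and early stopping. They prove that it agrees with NLL at full rank, and show on a toy problem that the minimizers can otherwise differ.

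We ask: **what does the rank-deficient EKL learn, and how much can any objective learn if it sees the model only on the span of the data?** Our contributions are:

1. A finite-sample proof that the ground truth never minimizes the expected EKL (§4.1).
2. Exact limits for the bias in noise variance and amplitude, and a proof that EKL favors rougher kernels (§4.2–4.3).
3. A strictly proper correction whose precision for the amplitude is $2/(N-2)$ under every covariance (§5.1–5.2).
4. A matching lower bound for objectives confined to the span (§5.3).

We review related work in §2, formulate the problem in §3, and discuss the scope of the results in §6. The longer proofs are in the appendices.

## 2. Literature Review

The closest work is Wang et al. (2024, §5.2.2 and §5.5). Their guarantees assume a full-rank sample covariance. Wang et al. (2018) and Lin et al. (2026) use the sample covariance itself as a prior. None of these identifies the target of the projected loss.

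Samples have inflated variance along directions computed from those same samples. This effect, and leave-one-out remedies for it, are known in principal component analysis (Kjems et al., 2001; Lee et al., 2010; Abrahamsen and Hansen, 2011). We borrow that remedy. Those papers correct component scores, whereas we need the effect on a fitted kernel. This is not a uniform rescaling, since even the preferred smoothness changes.

Cazelles and Tobar (2026) train GPs on the likelihood of projections chosen independently of the observations. Each term of our corrected loss is such a likelihood, and their average is in the spirit of composite likelihood (Lindsay, 1988). Anitescu et al. (2017) avoid matrix inversion through estimating equations, and Bauer et al. (2016) document biases of sparse GP objectives. We use the language of proper scoring rules (Gneiting and Raftery, 2007). Our restriction to the span is analogous to the locality studied by Parry et al. (2012), but is a different condition.

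Technically, Lemma 7 follows the standard leave-one-out method for random matrices (Bai and Silverstein, 2010). Dereziński et al. (2020) give related formulas for random projections. Our variance calculation resembles stability arguments for cross-validation (Bayle et al., 2020).

## 3. Problem Formulation

**Assumption 1.** The columns $y_1,\dots,y_N$ of $Y\in\mathbb R^{M\times N}$ are i.i.d. $\mathcal N(\mu_*,\Sigma)$, with $\Sigma\succ0$ and $2\le N\le M$.

For a GP observed at $M$ distinct shared inputs, $\Sigma=K_*+\sigma_*^2I$, where $K_*$ is the Gram matrix of the true kernel $k_*$. A *model* is a pair $(\mu,S)$ with $S\succ0$.

*Notation.* Let $n=N-1$. Let $O\in\mathbb R^{N\times n}$ be an orthonormal basis of the vectors whose entries sum to zero, and put $X=YO$. The sample mean and covariance can be written as

$$\tilde\mu=\mu_*+N^{-1/2}\Sigma^{1/2}z_0,\qquad \tilde\Sigma=XX^\top/N,\qquad X=\Sigma^{1/2}Z,$$

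where $z_0$ and the columns $z_1,\dots,z_n$ of $Z$ are independent standard Gaussian vectors. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. We write $\doteq$ for equality up to a term that does not depend on the model.

*The EKL objective.* Let $V$ be an orthonormal basis of the column span of $X$, and write $S_V=V^\top SV$. Eq. 6 of Wang et al. (2024) is

$$L^{\rm EKL}(\mu,S)=D_{\rm KL}\big(\mathcal N(V^\top\tilde\mu,\tilde\Sigma_V),\ \mathcal N(V^\top\mu,S_V)\big).$$

With $H=X^\top SX$ and $\Pi=XH^{-1}X^\top=VS_V^{-1}V^\top$, this gives

$$2L^{\rm EKL}(\mu,S)\doteq\frac1N\sum_{i=1}^N(y_i-\mu)^\top\Pi(y_i-\mu)+\log\det H. \tag{1}$$

*Span-local objectives.* An objective is **span-local** if it is a continuous function of

$$(Y^\top Y,\ Y^\top\mu,\ Y^\top SY)$$

on the set where both matrices are positive definite. It may depend on $N$ and $M$. This class contains EKL and its variants with the unbiased covariance estimator, a Rényi divergence of order in $(0,1)$, or the Wasserstein distance on the same subspace.

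*Metrics.* An objective is **strictly proper** if its expectation is uniquely minimized at $(\mu_*,\Sigma)$, for every ground truth.

To measure precision, fix $\theta>1$. For data from $\mathcal N(0,\Sigma)$ and $c\in\{\theta,1/\theta\}$, let $\Delta=L(0,c\Sigma)-L(0,\Sigma)$. The worst-case signal-to-noise ratio $\mathrm{snr}_\theta(L)$ is the supremum of all $s\ge0$ such that, for every $\Sigma\succ0$ and both values of $c$,

$$\operatorname{Var}\Delta<\infty,\qquad \mathbb E\Delta>0,\qquad \mathbb E\Delta\ge s\cdot\operatorname{sd}(\Delta).$$

We set it to zero if no $s$ qualifies.

## 4. What EKL Learns

### 4.1 The Ground Truth Is Never the Minimizer

We begin with the most favorable case, in which everything except the amplitude is known. Let $\hat\theta$ minimize $\theta\mapsto L^{\rm EKL}(\mu_*,\theta\Sigma)$.

**Theorem 2.** *Under Assumption 1, the function $\theta\mapsto\mathbb E L^{\rm EKL}(\mu_*,\theta\Sigma)$ has the unique minimizer $\mathbb E\hat\theta$, and*

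$$1<\mathbb E\hat\theta\le\frac{M+1}N.$$

*The upper bound is attained when $\Sigma$ is a multiple of the identity.*

The proof is in Appendix A. Because the statement concerns the expected loss, averaging EKL over many independent matching-input datasets does not remove the bias.

### 4.2 Noise Variance

Let $\mathcal K$ be a family of kernels on a compact domain. We call it *equicontinuous* if $k(x,x)-2k(x,x')+k(x',x')\to0$ as $|x-x'|\to0$, uniformly over $k\in\mathcal K$. Matérn kernels on neural features are an example when the parameters range over a compact set.

**Theorem 3.** *Let $\Sigma=K_*+\sigma_*^2I$ with $\sigma_*>0$ fixed, and let the inputs be arbitrary. Fix $\eta\in(0,1)$ and an equicontinuous family $\mathcal K$. As $N\to\infty$ and $M/N\to\infty$, the following hold with probability tending to one.*

*(a) Every model $(\mu,K+\sigma^2I)$ with kernel in $\mathcal K$ and $\partial L^{\rm EKL}/\partial\sigma^2\ge0$, and in particular every local minimizer, satisfies*

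$$\sigma^2\ge(1-\eta)\frac MN\sigma_*^2.$$

*(b) If $k_*$ is continuous and we fix $\mu=\mu_*$ and $K=K_*$, then every minimizer over $\sigma^2$ lies between $(1-\eta)\frac MN\sigma_*^2$ and $(1+\eta)\frac MN\sigma_*^2$.*

The proof is in Appendix B. Part (a) allows the mean and kernel to be fitted to the same data, and does not require the model to be correct.

Adding shared inputs therefore makes the fitted noise worse. After $T$ test observations, the posterior mean moves by at most $T\sup|k|/\sigma^2$ times the largest residual. For bounded kernels and $M/N\gg T$, the fitted GP almost ignores the test function.

### 4.3 Amplitude and Smoothness

The bias remains when there is no noise and the span captures nearly all of the variance.

**Assumption 4.** For some $\alpha>1$, the eigenvalues of $\Sigma$ are $\lambda_j=c_M\,a_j\,j^{-\alpha}$. The numbers $a_j$ may depend on $M$, lie in a fixed interval $[1/C,C]$, and tend to $1$ whenever $j\to\infty$ and $j/M\to0$.

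Brownian motion at the inputs $1/M,2/M,\dots,1$ satisfies this with $\alpha=2$, since its eigenvalues are proportional to $\sin^{-2}\frac{(2j-1)\pi}{4M+2}$. The decay rate of a Matérn-$\nu$ kernel in $d$ dimensions is $\alpha=1+2\nu/d$.

We consider the models $\theta\Sigma^\gamma$, where $\gamma<1$ gives slower decay and hence rougher functions. Put $\mathcal L_\gamma=\min_\theta L^{\rm EKL}(\mu_*,\theta\Sigma^\gamma)$. For $\beta\in(2\alpha-1,2\alpha]$, let $\varphi=\pi/\beta$ and $\ell=(\sin\varphi)/\varphi$, and define

$$B(\beta)=\frac{\sin\varphi}{\sin((2\alpha-1)\varphi)}+\frac{\sin^2\varphi}{\sin^2((\alpha-1)\varphi)},\qquad h(\beta)=\beta-2\alpha\log\ell+\log B(\beta).$$

**Theorem 5.** *Under Assumptions 1 and 4, let $N\to\infty$ and $M/N\to\infty$.*

*(a) $\hat\theta\to\sec^2\frac{\pi}{2\alpha}$ in $L^1$.*

*(b) For each fixed $\gamma\in(1-1/\alpha,1]$, in probability,*

$$\frac2N(\mathcal L_\gamma-\mathcal L_1)\to h(\alpha(1+\gamma))-h(2\alpha).$$

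*Moreover $h'(2\alpha)=(1-\frac1\alpha)\frac\pi{2\alpha}\tan\frac\pi{2\alpha}>0$. Hence, for every fixed $\gamma<1$ close enough to $1$, EKL prefers some multiple of $\Sigma^\gamma$ to every multiple of the truth, by a margin of order $N$.*

The proof is in Appendix C. For Brownian motion, the fitted variance converges to twice the true variance. In addition $h(3.7)\approx5.04<5.11\approx h(4)$, so EKL prefers the decay $j^{-1.7}$ to the true $j^{-2}$.

## 5. Learning on the Span

### 5.1 Leave-one-out EKL

EKL scores each function on a subspace which that function helped to choose. We remove this dependence.

For $N\ge3$, let $V_i$ be an orthonormal basis of $\operatorname{span}\{y_j-y_l: j,l\ne i\}$, which has dimension $N-2$. Define

$$L^{\rm LOO}(\mu,S)=-\frac1N\sum_{i=1}^N\log\mathcal N\big(V_i^\top y_i;\ V_i^\top\mu,\ V_i^\top SV_i\big).$$

This objective is span-local.

**Theorem 6.** *Under Assumption 1 with $N\ge3$, the following hold.*

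*(a) $L^{\rm LOO}$ is strictly proper.*

*(b) The minimizer of $\theta\mapsto L^{\rm LOO}(\mu_*,\theta\Sigma)$ has mean $1$ and standard deviation at most $2/(N-2)$, for every $\Sigma$ and $M$.*

*(c) Let $m$ be an integer with $N<m<M$, and let $\theta=M/m=1+\delta$. Then*

$$\frac{(N-2)\delta}{4(1+\delta)}\ \le\ \mathrm{snr}_\theta(L^{\rm LOO})\ \le\ \sup_{L\ \text{span-local}}\mathrm{snr}_\theta(L)\ \le\ \left[\exp\left(\frac{N(N+1)\delta^2}{16(1-N/m)^2}\right)-1\right]^{1/2}.$$

*Proof of (a).* The basis $V_i$ is independent of $y_i$. The expected excess loss over the truth is therefore

$$\mathbb E\,D_{\rm KL}\big(\mathcal N(V_1^\top\mu_*,\Sigma_{V_1}),\ \mathcal N(V_1^\top\mu,S_{V_1})\big)\ge0.$$

The span of $V_1$ has full support among the subspaces of dimension $N-2$. If the excess is zero, continuity shows that the two Gaussians agree on every such subspace. They then agree along every line, so $(\mu,S)=(\mu_*,\Sigma)$. ∎

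Parts (b) and (c) are proved in Appendix D.

### 5.2 Computational Complexity

Let $u_i\in\mathbb R^n$ be the $i$-th row of $O$, and put $r_i=X^\top(y_i-\mu)$ and $h_i=u_i^\top H^{-1}u_i$. The span of $V_i$ is $X(u_i^\perp)$. If $U$ is an orthonormal basis of $u_i^\perp$, block inversion gives

$$U(U^\top HU)^{-1}U^\top=H^{-1}-\frac{H^{-1}u_iu_i^\top H^{-1}}{h_i},\qquad \det(U^\top HU)=\frac{h_i\det H}{|u_i|^2}.$$

Comparing with Eq. 1, we obtain

$$L^{\rm LOO}\doteq L^{\rm EKL}-\frac1{2N}\sum_{i=1}^N\left[\frac{(u_i^\top H^{-1}r_i)^2}{h_i}-\log h_i\right]. \tag{2}$$

Forming $H$ and the vectors $r_i$ takes $O(M^2N)$ time, and the correction adds $O(N^3)$. A direct evaluation of NLL takes $O(M^3)$.

### 5.3 How Much the Span Is Worth

When $N\to\infty$ and $N\delta\to0$, both ends of Theorem 6(c) equal $(1+o(1))N\delta/4$. Here we use $N/m\le N\delta$. The corrected loss is thus optimal including the constant, and no other choice of span-local divergence or estimator improves it.

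For comparison, NLL on $k$ fixed inputs has a ratio of $(1+o(1))\delta\sqrt{Nk/8}$ as $\delta\to0$. The two expressions agree at $k=N/2$. In this sense the span of the training functions is worth $N/2$ inputs.

The obstruction is that, seen from the span, white noise with larger variance in fewer dimensions looks almost the same as white noise with smaller variance in more dimensions.

## 6. Discussion

*Implications for HyperBO.* The H-EKL models in the main experiments of Wang et al. (2024, §7.2) were trained with the full-rank formula, omitting the log-determinant of the sample covariance. That loss equals NLL on the matched data up to a constant, so our results do not contradict their BO results. They apply to the projected EKL, which that paper defines, reports as a measure of fit, and suggests for model selection. For comparing models, Eq. 2 is a proper substitute.

*Open problems.* Theorem 5(b) treats each exponent separately and does not locate the joint minimizer over amplitude and exponent. Theorem 6(c) concerns scale and is a worst case over covariances, so the best span-local precision for a lengthscale or a noise variance remains open. All our results assume Gaussian data on matching inputs, and we report no experiments.

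## 7. Conclusion

Restricting the KL divergence to the support of a singular sample covariance changes what it learns, and more training functions do not cure this while inputs remain far more numerous. Leaving each function out of its own subspace restores the ground truth as the target. For the scale of the prior, this correction attains the best worst-case precision available on the span.

## Appendix A. Proof of Theorem 2

Let $P$ be the orthogonal projector onto the column span of $\Sigma Z$. For $S=\theta\Sigma$ we have $\Sigma^{1/2}\Pi\Sigma^{1/2}=P/\theta$. Eq. 1 becomes

$$2L^{\rm EKL}\doteq n\left(\frac{\hat\theta}\theta+\log\theta\right),\qquad \hat\theta=\frac{\|PZ\|_F^2+|Pz_0|^2}{Nn}.$$

The omitted term is integrable, so the expected loss is uniquely minimized at $\mathbb E\hat\theta$. We have $\mathbb E|Pz_0|^2=n$ and $\mathbb E\|PZ\|_F^2\le nM$, with equality when $\Sigma\propto I$. This proves the upper bound.

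It remains to show $\mathbb E\|PZ\|_F^2>n^2$. By rotation invariance, take $\Sigma=\operatorname{diag}(\lambda_j)$. Writing $\zeta_j\in\mathbb R^n$ for the rows of $Z$, we have

$$\|PZ\|_F^2=\sum_{j,k}P_{jk}\langle\zeta_j,\zeta_k\rangle.$$

*Diagonal terms.* Since $M-1\ge n$, the matrix $H_j=\sum_{l\ne j}\lambda_l^2\zeta_l\zeta_l^\top$ is almost surely invertible. We have $P_{jj}=v/(1+v)$ with $v=\lambda_j^2\zeta_j^\top H_j^{-1}\zeta_j$. Given the other rows and the direction of $\zeta_j$, this is strictly increasing in $|\zeta_j|$. Hence $\mathbb E[P_{jj}|\zeta_j|^2]>n\,\mathbb EP_{jj}$. Since $\operatorname{tr}P=n$, the diagonal terms sum to more than $n^2$.

*Off-diagonal terms.* Fix $j\ne k$ and $\epsilon>0$. Define

$$P^\epsilon=\Sigma Z(Z^\top\Sigma^2Z+\epsilon I)^{-1}Z^\top\Sigma,\qquad A=\Big(\epsilon I+\sum_{l\ne j,k}\lambda_l^2\zeta_l\zeta_l^\top\Big)^{-1}.$$

For $a,b\in\{j,k\}$, put $g_{ab}=\lambda_a\lambda_b\zeta_a^\top A\zeta_b$. The Woodbury identity gives

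$$P^\epsilon_{jk}=\frac{g_{jk}}{(1+g_{jj})(1+g_{kk})-g_{jk}^2},$$

which is increasing in $g_{jk}$ when $g_{jj}$ and $g_{kk}$ are fixed.

Condition on the other rows and use an eigenbasis of $A$. Condition also on the absolute values of the coordinates of $\zeta_j$ and $\zeta_k$. The signs $s_i$ of the products $\zeta_{ji}\zeta_{ki}$ remain independent and uniform. Now $g_{jj}$ and $g_{kk}$ are fixed, while $g_{jk}$ is increasing in every $s_i$. Thus the conditional mean of $P^\epsilon_{jk}s_i$ is nonnegative for every $i$.

Multiplying by $|\zeta_{ji}\zeta_{ki}|$ and summing gives $\mathbb E[P^\epsilon_{jk}\langle\zeta_j,\zeta_k\rangle]\ge0$. Since $|P^\epsilon_{jk}|\le1$, we may let $\epsilon\to0$ by dominated convergence. ∎

## Appendix B. Proof of Theorem 3

Let $\hat C=\frac1N\sum_i(y_i-\mu)(y_i-\mu)^\top$. Differentiating Eq. 1 gives

$$2\,\partial_{\sigma^2}L^{\rm EKL}=\operatorname{tr}S_V^{-1}-\operatorname{tr}(S_V^{-2}\hat C_V). \tag{3}$$

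We first bound the kernel spectrum. For each $\epsilon>0$, equicontinuity provides a net of $r_0$ points such that every feature vector of every kernel in $\mathcal K$ is within $\sqrt\epsilon$ of the feature vector of a net point. Projecting onto the span of those $r_0$ vectors shows that, for any inputs,

$$\sum_{j>r_0}\lambda_j(K)\le\epsilon M. \tag{4}$$

**Part (a).** Let $\rho$ be the smallest nonzero eigenvalue of $\tilde\Sigma$. Then $\hat C_V\succeq\rho I$ for every $\mu$, and $\rho\ge\sigma_*^2\lambda_{\min}(Z^\top Z)/N$.

The smallest singular value of $Z$ is at least $\sqrt M-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So, with probability tending to one,

$$\rho\ge(1-\eta/4)\,\sigma_*^2M/N.$$

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $S_V$. If Eq. 3 is nonnegative, then $\sum_i(x_i-\rho)/x_i^2\ge0$. Every summand is at most $1/(4\rho)$.

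Take $r=\lfloor\eta n/2\rfloor$. If $x_{r+1}=(1-\xi)\rho$ with $\xi>0$, then each of the last $n-r$ summands is at most $-\xi/\rho$. Hence $\xi\le r/(4(n-r))\le\eta/4$. In all cases, interlacing gives

$$\sigma^2+\lambda_{r+1}(K)\ge x_{r+1}\ge(1-\eta/4)\rho.$$

By Eq. 4, $\lambda_{r+1}(K)\le\epsilon M/(r+1-r_0)$. For small $\epsilon$ and large $N$, this is at most $(\eta/2)\sigma_*^2M/N$. Part (a) follows.

**Part (b).** The lower bound is (a) with $\mathcal K=\{k_*\}$. For the upper bound, put

$$s=(1+\eta)\sigma_*^2M/N,\qquad S_0=K_*+sI,\qquad d_0=\operatorname{tr}(K_*S_0^{-1}).$$

Eq. 4 gives $d_0\le r_0+\epsilon M/s$ for every $\epsilon$, so $d_0=o(N)$.

For all $\sigma^2\ge s$, interlacing gives $\sigma^2\operatorname{tr}S_V^{-1}\ge n-d_0$. Since $\Pi\preceq S^{-1}\preceq S_0^{-1}$, we also have

$$\sigma^2\operatorname{tr}(S_V^{-2}\hat C_V)\le\operatorname{tr}(\Pi\hat C)\le\operatorname{tr}(S_0^{-1}\hat C).$$

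The last quantity has mean $\operatorname{tr}(S_0^{-1}\Sigma)\le d_0+N/(1+\eta)$. Its variance is $\frac2N\operatorname{tr}[(S_0^{-1}\Sigma)^2]=O(1)$, because $\Sigma\preceq S_0$. With probability tending to one, Eq. 3 is therefore positive on all of $[s,\infty)$. ∎

## Appendix C. Proof of Theorem 5

We use two results of Halko et al. (2011).

- **Proposition 10.4.** For a standard Gaussian $k\times(k+q)$ matrix $G$ with $q\ge4$, and $u\ge1$, we have $\Pr[\|G^\dagger\|\ge ue\sqrt{k+q}/(q+1)]\le u^{-(q+1)}$.
- **Theorem 9.1.** Split a diagonal matrix $\Lambda$ with decreasing nonnegative entries as $\operatorname{diag}(\Lambda_1,\Lambda_2)$, and split the rows of $Z$ accordingly as $Z_1,Z_2$. Suppose $Z_1$ has full row rank, and let $Q$ project onto the orthogonal complement of the columns of $\Lambda Z$. Then $\|Q\Lambda\|_F^2\le\|\Lambda_2\|_F^2+\|\Lambda_2Z_2Z_1^\dagger\|_F^2$.

We also use the beta integral: with $\varphi=\pi/\beta$, $\ell=(\sin\varphi)/\varphi$ and $t=\ell^\beta$,

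$$\int_0^\infty\frac{x^{-v}\,dx}{1+tx^{-\beta}}=\ell^{-v}\frac{\sin\varphi}{\sin((v-1)\varphi)}\qquad(1<v<\beta+1). \tag{5}$$

### C.1 A Lemma on Random Projections

**Lemma 7.** *Fix $\beta>1$ and let $k\to\infty$ with $M/k\to\infty$. Let $w_j=a_j(k/j)^\beta$ be decreasing. Suppose the $a_j$ are bounded above and below by positive constants, and tend to $1$ uniformly for $j/k$ in compact subsets of $(0,\infty)$.*

*Let $W=\operatorname{diag}(w_j)$, let $Z$ be a standard Gaussian $M\times k$ matrix, and put $H=Z^\top WZ$. Let $P$ project onto the columns of $W^{1/2}Z$, and put $Q=I-P$. Then:*

1. *For each $q<\infty$, both $k\|H^{-1}\|$ and $\|QW^{1/2}\|_F^2/k$ are eventually bounded in $L^q$.*
2. *With $p_j=tw_j/(1+tw_j)$, we have $\mathbb E|P_{jj}-p_j|\le\min(1,\eta_kw_j)$ for all $j$, where $\eta_k\to0$.*
3. *$k(H^{-1})_{kk}\to t$ in probability.*

*Proof.* Let $\zeta_j$ be the rows of $Z$. Put $H_j=H-w_j\zeta_j\zeta_j^\top$ and $R=\max_j\|H_j^{-1}\|$, so that $R\ge\|H^{-1}\|$.

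Each $H_j$ contains either all of the rows $1,\dots,2k$ or all of the rows $2k+1,\dots,4k$, and these weights are bounded below. Proposition 10.4 thus bounds $kR$ in $L^q$.

Next apply Theorem 9.1 to $\Lambda=W^{1/2}$, split at $\lfloor k/2\rfloor$. We have $\|\Lambda_2\|_F^2=O(k)$. In $L^q$, we also have $\|\Lambda_2Z_2\|_F^2=O(k^2)$ and $\|Z_1^\dagger\|^2=O(1/k)$. This proves (1).

Put $\tau=\operatorname{tr}H^{-1}$ and $\tau_j=\zeta_j^\top H_j^{-1}\zeta_j$. The Sherman–Morrison formula gives

$$P_{jj}=\frac{w_j\tau_j}{1+w_j\tau_j},\qquad 0\le\operatorname{tr}H_j^{-1}-\tau\le RP_{jj}.$$

By the Efron–Stein inequality,

$$\operatorname{Var}\tau\le\mathbb E\Big[R^2\sum_jP_{jj}^2\Big]\le k\,\mathbb ER^2=O(1/k).$$

Also $\mathbb E(\tau_j-\operatorname{tr}H_j^{-1})^2\le2k\,\mathbb ER^2=O(1/k)$. With $\bar\tau=\mathbb E\tau=O(1)$, we get $\mathbb E|\tau_j-\bar\tau|=O(k^{-1/2})$ uniformly in $j$. Hence

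$$\mathbb E\left|P_{jj}-\frac{w_j\bar\tau}{1+w_j\bar\tau}\right|\le\min(1,Cw_jk^{-1/2}).$$

The right side sums to $o(k)$, while $\sum_jP_{jj}=k$. By dominated convergence, every limit point $t'$ of $\bar\tau$ satisfies

$$1=\int_0^\infty\frac{t'}{t'+x^\beta}\,dx=\frac{(t')^{1/\beta}}{\ell}.$$

So $\bar\tau\to t$, which proves (2).

Finally, the law of $H$ is invariant under orthogonal conjugation. Given its eigenvalues, $k(H^{-1})_{kk}$ has mean $\tau$ and variance at most $2k\|H^{-1}\|^2$. This proves (3). ∎

### C.2 The Limit of the Loss

Rotate and rescale so that $\Sigma$ is diagonal with $\lambda_N=1$. Put

$$\beta=\alpha(1+\gamma),\qquad W=\Sigma^{1+\gamma},\qquad D=\Sigma^{(1-\gamma)/2}=\operatorname{diag}(d_j).$$

Let $P$ project onto the columns of $W^{1/2}Z$. By Eq. 1, the minimizing amplitude is

$$A_N=\frac1{Nn}\sum_{i=0}^n|PDz_i|^2,$$

and

$$2\mathcal L_\gamma\doteq n\log A_N+\log\det(Z^\top WZ), \tag{6}$$

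where the omitted term does not depend on $\gamma$.

Since $\alpha(1-\gamma)<1$, we have $d_1^2=o(N)$ and $\sum_{j\le\epsilon N}d_j^2\le CN\epsilon^{1-\alpha(1-\gamma)}$ for $\epsilon\le1$.

*The quadratic term.* Let $P'$ be the projector for the first $n-1$ columns, and put $Q=I-P'$. Then

$$|PDz_n|^2=|P'Dz_n|^2+\frac{a^2}b,\qquad a=z_n^\top W^{1/2}QDz_n,\qquad b=|QW^{1/2}z_n|^2.$$

Given $P'$, the first term has mean $\sum_jd_j^2P'_{jj}$ and variance at most $2d_1^2\sum_jd_j^2P'_{jj}$. Lemma 7(2) and dominated convergence give

$$\frac{|P'Dz_n|^2}n\to t\int_0^\infty\frac{x^{-2\alpha}\,dx}{1+tx^{-\beta}}\quad\text{in }L^1.$$

The same computation gives $\mathbb E|PDz_0|^2=O(n)$, so the term $i=0$ is negligible in $A_N$.

Given $Q$, the variable $a$ has mean $\sum_j\lambda_jQ_{jj}$. Its centered $L^8$ norm is at most $Cd_1\|QW^{1/2}\|_F$, by the moment bound for Gaussian quadratic forms. By Lemma 7(1), this is $o(n)$ in $L^8$.

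To handle the mean, the Cauchy–Schwarz inequality gives

$$\sum_{j\le\epsilon N}\lambda_jQ_{jj}\le\Big(\sum_{j\le\epsilon N}d_j^2\Big)^{1/2}\|QW^{1/2}\|_F. \tag{7}$$

For $j>\epsilon N$, Lemma 7(2) lets us replace $Q_{jj}$ by $1-p_j$ with total error $o(n)$. Letting $\epsilon\to0$ yields

$$\frac an\to\int_0^\infty\frac{x^{-\alpha}\,dx}{1+tx^{-\beta}}\quad\text{in probability}.$$

Taking $\epsilon=1$ in Eq. 7 and using $\sum_{j>N}\lambda_j=O(N)$ also shows that $a/n$ is bounded in $L^8$.

Since $1/b=((Z^\top WZ)^{-1})_{nn}$, Lemma 7 shows that $n/b\to t$ in probability and that $n/b$ is bounded in $L^4$. Thus $a^2/(bn)$ is bounded in $L^2$, and so converges in $L^1$. The columns of $Z$ are exchangeable, so Eq. 5 gives

$$A_N\to t\,\ell^{-2\alpha}B(\beta)\quad\text{in }L^1. \tag{8}$$

For $\gamma=1$, we have $A_N=\hat\theta$, $t=\ell^{2\alpha}$ and $B(2\alpha)=1+\tan^2\frac\pi{2\alpha}$. This proves (a).

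*The determinant.* Write $\det(Z^\top WZ)=\prod_{k\le n}b_k$, where $b_k$ is the squared distance from the $k$-th column of $W^{1/2}Z$ to the span of the earlier columns.

Apply Lemma 7 to the weights $w_j/w_k$, along any sequence with $k\to\infty$ and $k\le n$. It shows that $kw_k/b_k\to t$ in probability, and that this variable and its reciprocal have bounded means. Its logarithm therefore converges in $L^1$.

For bounded $k$, the variable $b_k/w_k$ has bounded mean. By interlacing it also stochastically dominates a $\chi_1^2$ variable. Hence $\mathbb E|\log(b_k/w_k)|$ is bounded, and these terms are negligible in the average.

Since $\frac1n\sum_{k\le n}\log w_k\to\beta$, we obtain

$$\frac1n\log\det(Z^\top WZ)-\frac1n\sum_{k\le n}\log k\to\beta-\log t\quad\text{in }L^1.$$

Combining this with Eq. 6 and Eq. 8 proves the limit in (b).

*The derivative.* Use $d\varphi/d\beta=-\varphi/\beta$ and evaluate at $\beta=2\alpha$. The derivative of $\beta-2\alpha\log\ell$ is $\varphi\cot\varphi$.

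The two summands of $B$ make up the fractions $\cos^2\varphi$ and $\sin^2\varphi$ of its value. Their logarithmic derivatives are

$$-\varphi\cot\varphi\qquad\text{and}\qquad-\frac\varphi\alpha\cot\varphi+\Big(1-\frac1\alpha\Big)\varphi\tan\varphi.$$

Adding the contributions gives

$$h'(2\alpha)=\Big(1-\frac1\alpha\Big)\varphi\sin^2\varphi\,(\cot\varphi+\tan\varphi)=\Big(1-\frac1\alpha\Big)\varphi\tan\varphi.\qquad∎$$

## Appendix D. Proof of Theorem 6(b) and (c)

### D.1 Precision of the Corrected Loss

In this subsection write $y_i=\mu_*+\Sigma^{1/2}\xi_i$, with independent standard Gaussian vectors $\xi_i$. Let $P_i$ project onto the span of $\Sigma^{1/2}V_i$, and put $F=\frac1N\sum_i|P_i\xi_i|^2$. Then

$$2L^{\rm LOO}(\mu_*,c\Sigma)\doteq F/c+(N-2)\log c. \tag{9}$$

Let $f_i=|P_i\xi_i|^2-(N-2)$. Given all the other vectors, $f_i$ has mean zero and variance $2(N-2)$.

For $j\ne i$, define $f_{ij}$ in the same way, but leave both $y_i$ and $y_j$ out of the subspace and subtract $N-3$. Then $f_{ij}$ does not depend on $\xi_j$. The subspaces are nested, so $f_i-f_{ij}=\langle v,\xi_i\rangle^2-1$ for a unit vector $v$ independent of $\xi_i$.

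Conditioning first on everything except $\xi_j$, and then on everything except $\xi_i$, gives

$$\mathbb E[f_if_j]=\mathbb E[(f_i-f_{ij})f_j]=\mathbb E[(f_i-f_{ij})(f_j-f_{ji})]\le2.$$

Hence $\mathbb EF=N-2$ and

$$\operatorname{Var}F\le\frac{2N(N-2)+2N(N-1)}{N^2}<4.$$

The minimizer of Eq. 9 is $F/(N-2)$, which proves (b).

Eq. 9 also gives

$$\frac{\mathbb E\Delta}{\operatorname{sd}(\Delta)}\ge\frac{N-2}2\cdot\frac{1/c-1+\log c}{|1/c-1|}.$$

The last fraction is $(\theta\log\theta-\delta)/\delta$ for $c=\theta$, and $(\delta-\log\theta)/\delta$ for $c=1/\theta$. Both are at least $\delta/(2(1+\delta))$. This proves the first inequality in (c). The second holds because $L^{\rm LOO}$ is span-local.

### D.2 The Limit for All Span-local Objectives

Let $L$ be span-local, and suppose $s>0$ qualifies in the definition of $\mathrm{snr}_\theta(L)$. Regard $L$ as a function of its three arguments, and put

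$$\Psi(G)=L(G,0,\theta G)-L(G,0,G).$$

Let $p$ be the $N\times N$ Wishart density with $M$ degrees of freedom and scale $I$. Let $q$ be the one with $m$ degrees of freedom and scale $\theta I$.

*Two ground truths.* Taking $\Sigma=I$ and $c=\theta$ gives $\mathbb E_p\Psi>0$ and $\mathbb E_p\Psi\ge s\operatorname{sd}_p(\Psi)$.

Next take $\Sigma=\theta\operatorname{diag}(I_m,\epsilon I_{M-m})$ and $c=1/\theta$, and call the loss difference $\Delta_\epsilon$. By continuity of $L$, as $\epsilon\to0$ it converges in law to $-\Psi(G)$ with $G\sim q$.

Cantelli's inequality gives $\Pr[\Delta_\epsilon\ge\mathbb E\Delta_\epsilon/2]\ge s^2/(s^2+4)$. Tightness therefore bounds the means, and hence the variances. The means converge by uniform integrability, and Fatou's lemma gives $-\mathbb E_q\Psi\ge s\operatorname{sd}_q(\Psi)$. Altogether,

$$\mathbb E_p\Psi-\mathbb E_q\Psi\ge s\,(\operatorname{sd}_p\Psi+\operatorname{sd}_q\Psi), \tag{10}$$

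and the left side is positive.

*Comparison through the affinity.* Let $\omega=\int\sqrt{pq}$. We use an inequality of Nishiyama (2020), whose proof is short. With $a=\mathbb E_p\Psi$ and $b=\mathbb E_q\Psi$, and inner products in $L^2$,

$$(a-b)\omega=\big\langle(\Psi-b)\sqrt q,\ \sqrt p-\omega\sqrt q\big\rangle-\big\langle(\Psi-a)\sqrt p,\ \sqrt q-\omega\sqrt p\big\rangle.$$

By the Cauchy–Schwarz inequality, the right side is at most $(\operatorname{sd}_p\Psi+\operatorname{sd}_q\Psi)\sqrt{1-\omega^2}$. With Eq. 10, this gives $s^2\le\omega^{-2}-1$.

*Computing the affinity.* Since $\theta=M/m$, the densities $p$ and $q$ are the members $x=M/2$ and $x=m/2$ of the exponential family proportional to

$$(\det G)^{x-(N+1)/2}\exp(-x\operatorname{tr}G/M).$$

Up to an affine function of $x$, its log normalizer is

$$\Phi(x)=\sum_{i=0}^{N-1}\log\Gamma(x-i/2)-Nx\log x.$$

The trigamma function satisfies $\psi'(u)=\sum_{l\ge0}(u+l)^{-2}\le1/(u-1/2)$ for $u>1/2$. So, for $x\ge m/2$,

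$$\Phi''(x)\le\sum_{i=1}^N\Big(\frac1{x-i/2}-\frac1x\Big)\le\frac{N(N+1)}{(m-N)^2}.$$

It follows that

$$-2\log\omega=\Phi\Big(\frac M2\Big)+\Phi\Big(\frac m2\Big)-2\Phi\Big(\frac{M+m}4\Big)\le\frac{(M-m)^2}{16}\cdot\frac{N(N+1)}{(m-N)^2}.$$

Substituting $M-m=\delta m$ proves the last inequality in (c). ∎
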